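# Static families of surrogate multipliers for multi-objective multi-dimensional binary knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper deals with the number of surrogate multipliers that must be fixed in advance in order to approximate the optimal convex surrogate upper bound set of a binary knapsack problem with $n$ items and $m$ dimensions. We construct, from the weights alone, a family of multipliers that is within a factor $1+\varepsilon$ of this bound set for all nonnegative objectives, all capacities and all nodes of an enumeration tree. For $m\ge2$, $\varepsilon\le 1/2$ and $n$ large enough in terms of $m$ and $\varepsilon$, the worst-case size of such a family is $n^{\Theta(m+1/\varepsilon)}$. The dimension and the accuracy thus add in the exponent, whereas they multiply in the approximation schemes for the problem itself. For two dimensions the exponent lies between $1/\varepsilon$ and $1/\varepsilon+7$. The bound $n^{\Theta(m+1/\varepsilon)}$ also gives the worst-case number of aggregations needed to approximate the aggregation closure of a binary packing program. When $m$ is unrestricted, any constant factor below the known factor 2 can require exponentially many aggregations.

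*Keywords:* combinatorial optimization, multiple objective programming, binary knapsack problem, surrogate relaxation, bound sets, aggregation closure.

## 1. Introduction

### 1.1. Problem formulation and earlier work

Let $J=\{1,\dots,n\}$ be a set of items. Let $W$ be an $m\times n$ matrix of nonnegative integer weights, $\omega\in\mathbb R^m_{\geqq}$ a vector of capacities, and $C$ a $p\times n$ matrix of nonnegative profits. We consider the problem

$$\max\{Cx:\ Wx\leqq\omega,\ x\in\{0,1\}^n\}.\qquad (pOmDKP)$$

For $p=1$, the approximation scheme of Caprara et al. (2000) runs in time $n^{O(m/\varepsilon)}$. Under the exponential time hypothesis, this exponent is optimal up to polylogarithmic factors (Doron-Arad et al., 2024). See Bringmann et al. (2026) for recent progress on the running time. For $p\ge2$, implicit enumeration methods rely on upper bound sets (Ehrgott and Gandibleux, 2007), which are evaluated at a large number of nodes.

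### 1.2. Surrogate relaxation and bound sets

Let $\Delta=\{u\in\mathbb R^m_{\geqq}:\sum_iu_i=1\}$. The surrogate relaxation with multiplier $u\in\Delta$ (Glover, 1975) keeps the single constraint $u^TWx\le u^T\omega$. A set $X\subseteq J$ is *$u$-feasible* if its incidence vector $\chi(X)$ satisfies this constraint. We write $K(u)$ for the convex hull of these vectors and, for $c\in\mathbb R^n_{\geqq}$,

$$S(c,\omega,u)=\max\{c^Tx:x\in K(u)\}.$$

Minimizing $S$ over $u$ is the dual surrogate problem. Fréville and Plateau (1993) solve it for $m=2$, and Dokka et al. (2021) study its complexity. For $m=2$ we identify the multiplier $(u,1-u)$ with $u\in[0,1]$.

The relaxations given by a set $U\subseteq\Delta$ can be merged in objective space or in decision space:

$$B(U)=\bigcap_{u\in U}\big(CK(u)-\mathbb R^p_{\geqq}\big),\qquad A(U)=\bigcap_{u\in U}K(u).$$

The nondominated points of $B(U)$ form an upper bound set. For $U=\Delta$ this is the *optimal convex surrogate upper bound set* (OCSUB), introduced for $p=m=2$ by Cerqueus et al. (2015).

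The set $A(\Delta)$ is the *knapsack closure* or *aggregation closure* (Fischetti and Lodi, 2010; Bodur et al., 2018). For packing programs in general integer variables, Bodur et al. (2018) show that the $m$ unit multipliers approximate it within a factor 2, and Pashkovich et al. (2019) show that it is a polyhedron. Compact relaxations related to the Chvátal–Gomory closure are given by Mastrolilli (2020) and Eisenbrand et al. (2026).

### 1.3. Choice of the multipliers

Cerqueus et al. (2015) find the OCSUB too expensive to compute at every node. They compare an adaptive heuristic with the *SurrogateFamily* heuristic of Perederieieva (2011), which uses a fixed list of equidistant multipliers. The fixed list does better on their larger instances. They leave open how multipliers should be initialized, and how they should be reused between nodes. Bodur et al. (2018) similarly ask which aggregations are the useful ones.

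The purpose of this paper is to determine how long a fixed list must be to guarantee a given accuracy. The results are stated in Section 2. Section 3 proves the main structural fact: at a given multiplier, the relevant items have only $O(1/\varepsilon)$ essentially different weights. A family is derived from this in Section 4. Section 5 refines the bound for two dimensions, and Section 6 gives the lower bounds.

## 2. Static families of multipliers

### 2.1. Definition

**Definition 1.** *A finite nonempty set $U\subseteq\Delta$ is an* $\varepsilon$-family *for $W$ if $B(U)\subseteq(1+\varepsilon)B(\Delta)$ for every $p$, every nonnegative $C$ and every $\omega\in\mathbb R^m_{\geqq}$.*

An $\varepsilon$-family keeps its guarantee at every node of an enumeration tree. Indeed, fixing variables amounts to setting columns of $C$ to zero, reducing $\omega$, and translating the bound sets by a nonnegative vector. Taking for $C$ the identity matrix also gives $A(U)\subseteq(1+\varepsilon)A(\Delta)$ for every $\omega$.

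**Proposition 1.** *A finite nonempty set $U\subseteq\Delta$ is an $\varepsilon$-family if and only if, for all nonnegative $c$ and $\omega$,*

$$\min_{u\in U}S(c,\omega,u)\le(1+\varepsilon)\min_{u\in\Delta}S(c,\omega,u).\tag{1}$$

*Proof.* Inequality (1) is the case $p=1$. Conversely, let $y\notin(1+\varepsilon)B(\Delta)$. By separation, there are $u^*\in\Delta$ and $\lambda\geqq0$ with $\lambda^Ty>(1+\varepsilon)S(C^T\lambda,\omega,u^*)$. By (1), $\lambda^Ty>S(C^T\lambda,\omega,u)$ for some $u\in U$. Hence $y\notin B(U)$. □

Since $U$ is finite, (1) follows from the next property, by letting $D$ decrease to the dual surrogate value:

$$\text{if } D>0 \text{ and } S(c,\omega,u^*)\le D,\ \text{ then } S(c,\omega,u)\le(1+\varepsilon)D \text{ for some } u\in U.\tag{2}$$

**Definition 2.** *$F(n,m,\varepsilon)$ is the least integer such that every $m\times n$ matrix $W$ has an $\varepsilon$-family of at most this size. $F_0(n,m,\varepsilon)$ is the least integer such that every pair $(W,\omega)$ has a set $U$ of at most this size with $A(U)\subseteq(1+\varepsilon)A(\Delta)$.*

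We have $F_0\le F$. In the definition of $F_0$, the multipliers may depend on the capacities.

### 2.2. Main results

All constants implied by $O(\cdot)$ are absolute.

**Theorem 1.** *For $n,m\ge2$ and $0<\varepsilon\le1$, every $W$ has an $\varepsilon$-family of size $2^{O(m/\varepsilon)}n^{O(m+1/\varepsilon)}$. It can be computed in time polynomial in this bound and in the encoding length of $W$. Moreover, there are absolute constants $c_1,c_2>0$ such that*

$$n^{c_1(m+1/\varepsilon)}\le F_0(n,m,\varepsilon)\le F(n,m,\varepsilon)\le n^{c_2(m+1/\varepsilon)}$$

*whenever $m\ge2$, $0<\varepsilon\le1/2$ and $n\ge\max\{2^{\min(m,1/\varepsilon)},\,c_2(m+1/\varepsilon)^2\}$.*

**Theorem 2.** *Let $0<\varepsilon<1$ and $k=\lceil1/\varepsilon\rceil$. Then*

$$\lfloor (n-1)/k\rfloor^{k}\le F(n,2,\varepsilon)\le 2^{O(1/\varepsilon)}\,n^{1/\varepsilon+7}.$$

In particular, families of size polynomial in $n$ and $1/\varepsilon$ do not always exist, even for two dimensions.

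**Theorem 3.** *For every $0<\varepsilon<1$ there is an integer $\beta$ such that $F_0(\beta(m-1),m,\varepsilon)\ge2^{m-1}$ for all $m\ge2$.*

In contrast, $F_0(n,m,1)\le m$, by the binary version of the argument of Bodur et al. (2018). A point $x$ in the $m$ single-row hulls satisfies $Wx\leqq\omega$ and vanishes on the items that do not fit. The greedy knapsack bound then gives $c^Tx\le2S(c,\omega,u)$ for all $c\geqq0$ and all $u$. The factor 2 is therefore a sharp threshold.

**Corollary 1.** *For fixed $m$ and $0<\varepsilon\le1$, one can construct in polynomial time a linear program whose projection $\Pi$ on the variables $x$ satisfies $A(\Delta)\subseteq\Pi\subseteq(1+\varepsilon)^2A(\Delta)$.*

*Proof.* For fixed $\varepsilon$ and any binary knapsack polytope $K$, Bienstock (2008) constructs in polynomial time an extended formulation whose projection lies between $K$ and $(1+\varepsilon)K$. Intersect these formulations over the family of Theorem 1. □

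### 2.3. Attempt with equidistant multipliers

A list that does not depend on $W$, such as that of *SurrogateFamily*, cannot guarantee any factor below 2.

**Example 1.** Let $m=p=2$ and let $U\subset[0,1]$ be finite. Choose a rational $v\in[0,1]\setminus U$ and a positive integer $L$ such that $Lv$ is an integer and $L|u-v|\ge2$ for all $u\in U$. Put $M=L+1$. Take capacities $(2M,2M)$ and three items of profit $(1,1)$, with surrogate weights

$$M+1,\qquad M+1+L(u-v),\qquad M+1-L(u-v).$$

Each item fits alone. No pair is $v$-feasible, but for each $u\in U$ some pair is $u$-feasible. The OCSUB is $\{(1,1)\}$, and the list gives $\{(2,2)\}$.

The multipliers must therefore be placed at ties between sets of items. A solution can contain about $1/\varepsilon$ items of significant profit, and $m-1$ ties are needed to determine a multiplier. This suggests an exponent of order $m/\varepsilon$. The next section shows that all these ties can be described with one small set of items.

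## 3. Slacks and anchors

### 3.1. Minimal sets and their slack

Throughout Sections 3 and 4, we fix $0<\varepsilon\le1$ and $c,\omega,u^*,D$ as in (2). We write $a=W^Tu^*$ and $b=\omega^Tu^*$. For $X\subseteq J$, the sums of $a_j$ and $c_j$ over $X$ are denoted by $a(X)$ and $c(X)$.

Scale the profits so that $\varepsilon D=2$, and put $\kappa=D+2=2+2/\varepsilon$. Replace each $c_j$ by $\min(c_j,\kappa+1)$. This does not change which sets have profit above $D$ or above $\kappa$.

**Definition 3.** *$\mathcal M$ is the collection of inclusion-minimal sets of profit greater than $\kappa$. The* slack *of $X\in\mathcal M$ is $\sigma(X)=a(X)-b$. An item is* small *if $c_j\le1$, and* large *otherwise.*

Every $X\in\mathcal M$ has $\sigma(X)>0$ and $c(X)\le2\kappa+1\le3\kappa$. No set of profit greater than $\kappa-2$ is $u^*$-feasible, which gives the following lemma.

**Lemma 1.** *If $X\in\mathcal M$ and $X'\subseteq J$ satisfy $c(X')\ge c(X)-2$, then $a(X)-a(X')<\sigma(X)$. In particular, $a_j<\sigma(X)$ for every small item $j\in X$.*

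Let $j$ be a large item that belongs to some set of $\mathcal M$. Its *radius* is $\rho_j=\min\{\sigma(X):j\in X\in\mathcal M\}$. A set attaining this minimum is a *witness* of $j$.

**Definition 4.** *Scan these large items by nondecreasing radius. Select $j$ unless an item $z$ already selected satisfies $|a_j-a_z|\le\rho_j$. The selected items are the* anchors, *and their set is denoted by $Z$.*

By construction, every large item $j$ of a set $X\in\mathcal M$ has an anchor $z(j)$ with

$$|a_j-a_{z(j)}|\le\sigma(X).\tag{3}$$

Any two distinct anchors $j,j'$ satisfy

$$|a_j-a_{j'}|>\max(\rho_j,\rho_{j'}).\tag{4}$$

For an integer $h\ge1$, *class $h$* consists of the anchors with profit in $(h,h+1]$.

**Lemma 2.** *A witness of an anchor $j$ contains all lighter anchors of the same class.*

*Proof.* If it missed such an anchor $j'$, replacing $j$ by $j'$ would lose less than one unit of profit. By (4), it would save a weight greater than $\rho_j$. This contradicts Lemma 1. □

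### 3.2. Number of anchors

By Lemma 2, class $h$ has at most $3\kappa/h$ anchors, so $|Z|=O(\kappa\log\kappa)$. To remove the logarithm, we show that few classes can be large at the same time. Otherwise, several items of one class could be exchanged for a lighter mixture of items from other classes.

Dense sets of numbers are used to produce exchanges in algorithms for subset sum and knapsack (Galil and Margalit, 1991; Chen et al., 2024). The version needed here concerns real numbers and must control the sign of the change in weight. It is proved in Appendix A.

**Lemma 3.** *There is a constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $P\ge1$. Let $H\subset(P,2P]$ consist of at least $\delta P$ numbers at mutual distance at least 1. For each $v\in H$, let $\alpha(v)\ge0$, and let $\Phi(v)\subseteq H$ satisfy $v\in\Phi(v)$ and $|\Phi(v)|\le|H|/8$. Then there are $v\in H$, positive integers $t,r\le\delta^{-14}$ and numbers $v_1,\dots,v_r\in H\setminus\Phi(v)$, not necessarily distinct, such that*

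$$\Big|tv-\sum_{l=1}^rv_l\Big|\le1\qquad\text{and}\qquad\sum_{l=1}^r\alpha(v_l)\le t\,\alpha(v).$$

**Proposition 2.** *There is an absolute constant $\gamma$ such that $|Z|\le\gamma\kappa$.*

*Proof.* Let $P\in\{1,2,4,\dots\}$ with $P<\kappa+1$, and let $Z_P$ be the set of anchors with profit in $(P,2P]$. Put

$$\nu=3\kappa/P,\qquad \mu=\min(P,\nu),\qquad \delta=\mu^{-1/30}.$$

A set of $\mathcal M$ has at most $\nu$ items of profit greater than $P$. By Lemma 2, each of the $P$ classes in $Z_P$ has at most $\nu$ anchors. Hence $|Z_P|\le3\kappa$.

We show that $|Z_P|\le9\delta\kappa$ when $\mu$ exceeds an absolute constant. Then $|Z_P|=O(\kappa\mu^{-1/30})$ for all $P$. The sum of $\mu^{-1/30}$ over $P$ is bounded by two geometric series, so the proposition follows.

Let $s=\lceil\delta^{-14}\rceil$. For large $\mu$ we have

$$\delta\le\delta_0,\qquad \delta\nu/s\ge4s,\qquad 2s/\delta\le\delta P/8.$$

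Call a class *rich* if it has at least $\delta\nu$ anchors. If fewer than $2\delta P$ classes of $Z_P$ are rich, then $|Z_P|\le2\delta P\nu+P\delta\nu=9\delta\kappa$. Suppose the contrary, and keep at least $\delta P$ rich classes whose indices have the same parity.

For each such class $h$, divide $(h,h+1]$ into $s$ equal intervals. One of them contains the profits of a set $G_h$ of at least $\delta\nu/s$ anchors. Let $v^h$ be its right end. The numbers $v^h$ form a set $H$ as in Lemma 3. We define:

- $L_h$, the set $G_h$ without its $s$ heaviest items;
- $\alpha(v^h)$, the largest weight in $L_h$;
- $X_h$, a witness of the heaviest item of $G_h$;
- $\Phi(v^h)=\{v^g\in H:|L_g\setminus X_h|<s\}$.

By Lemma 2, $G_h\subseteq X_h$, so $v^h\in\Phi(v^h)$. If $v^g\in\Phi(v^h)$, then

$$|L_g\cap X_h|>\delta\nu/s-2s\ge\delta\nu/(2s).$$

The sets $L_g$ are disjoint, and $X_h$ has at most $\nu$ items in their union. Thus $|\Phi(v^h)|\le2s/\delta\le|H|/8$.

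Lemma 3 gives $v^h$, $t\le s$ and $v_1,\dots,v_r$ with $r\le s$. Remove from $X_h$ the $t$ heaviest items of $G_h$. For each $v_l=v^g$, add an item of $L_g\setminus X_h$. The added items can be chosen distinct, because $v_l\notin\Phi(v^h)$.

The profit removed is at most $tv^h$. The profit added is at least $\sum_lv_l-r/s\ge tv^h-2$. By (4), the heaviest item of $G_h$ weighs more than $\alpha(v^h)+\sigma(X_h)$. The weight removed is therefore greater than $t\alpha(v^h)+\sigma(X_h)$, while the weight added is at most $t\alpha(v^h)$. This contradicts Lemma 1. □

## 4. AnchorFamily algorithm

### 4.1. Description

Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. Put $e_0=0$ and $\mathcal D=\{e_i-e_j:0\le i,j\le n\}$. For $Z\subseteq J$, let $\mathcal L(Z)$ be the following list of inequalities in the variables $(u,\tau)\in\mathbb R^m\times\mathbb R$:

(a) $u_i\ge0$, for $i=1,\dots,m$;

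(b) $u^TW(nd-td')\ge0$, for $d,d'\in\mathcal D$ and integers $|t|\le n$;

(c) $\tau\le u^TW(\ell+\frac tnd)$, for $d\in\mathcal D$, integers $|t|\le n^2$, and nonnegative integer vectors $\ell$ supported on $Z$ whose entries sum to at most $3\kappa$.

**Algorithm 1: AnchorFamily**

```
input : the matrix W and the accuracy ε
output: an ε-family U
1  U ← {(1,0,...,0)};  κ ← 2 + 2/ε
2  foreach Z ⊆ J with |Z| ≤ γκ do
3      foreach choice of m inequalities of L(Z) do
4          turn them into equations and add u_1 + ... + u_m = 1
5          if the solution (u,τ) is unique and u ∈ Δ then U ← U ∪ {u}
6  return U
```

There are $n^{O(\kappa)}$ sets $Z$. Each gives $2^{O(\kappa)}n^5$ inequalities of types (b) and (c). The number of systems solved is at most

$$n^{O(\kappa)}\,2^m\big(2^{O(\kappa)}n^5\big)^m=2^{O(m/\varepsilon)}\,n^{5m+O(1/\varepsilon)}.\tag{5}$$

### 4.2. Correctness of the AnchorFamily algorithm

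**Proposition 3.** *Algorithm 1 returns an $\varepsilon$-family.*

*Proof.* We prove (2). It suffices to find $u\in U$ such that no set of $\mathcal M$ is $u$-feasible. We may assume $\mathcal M\ne\emptyset$. Let $Z$ be the set of anchors. By Proposition 2, it is among the sets considered in line 2.

Let $X\in\mathcal M$. For $j\in X$, put $d_j=e_j$ if $j$ is small, and $d_j=e_j-e_{z(j)}$ if $j$ is large. Then

$$\chi(X)=\ell+\sum_{j\in X}d_j,\qquad\text{where }\ \ell=\sum_{j\in X\text{ large}}e_{z(j)}.$$

The vector $\ell$ is of the kind allowed in (c). By Lemma 1 and (3),

$$E:=\max_{j\in X}|a^Td_j|\le\sigma(X).$$

Choose $d'$ among the vectors $\pm d_j$ with $a^Td'=E$. Put $t_j=\lfloor n\,a^Td_j/E\rfloor$ if $E>0$, and $t_j=0$ otherwise. Put $y=\ell+\frac1n(\sum_{j\in X}t_j)d'$. We associate with $X$ the inequalities

$$u^TW(nd_j-t_jd')\ge0\quad(j\in X),\qquad \tau\le u^TWy.\tag{6}$$

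They belong to $\mathcal L(Z)$. Moreover,

$$\chi(X)-y=\frac1n\sum_{j\in X}(nd_j-t_jd'),$$

so (6) implies $u^TW\chi(X)\ge\tau$.

The homogeneous inequalities in (6) hold at $u^*$. If $E>0$, each of their left-hand sides is less than $E$ at $u^*$, so $a(X)-a^Ty<E\le\sigma(X)$. If $E=0$, then $a^Ty=a(X)$. In both cases $a^Ty>b$.

Now maximize $\tau-u^T\omega$ subject to $u\in\Delta$ and to (6) for all $X\in\mathcal M$. The multiplier $u^*$ gives a feasible point of positive value. Since $u$ is bounded and $\tau$ is bounded above, the optimum is attained at a vertex $(u,\tau)$. This vertex is determined by $\sum_iu_i=1$ and $m$ tight inequalities of $\mathcal L(Z)$. Hence $u\in U$. Finally, $u^TW\chi(X)\ge\tau>u^T\omega$ for every $X\in\mathcal M$. □

This proves the upper bounds of Theorem 1. Indeed, when $n\ge2^{\min(m,1/\varepsilon)}$, we have $2^{m/\varepsilon}\le n^{\max(m,1/\varepsilon)}$ in (5).

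## 5. The bi-dimensional case

For $m=2$, only two solutions need to be compared at a time. Their difference can be cut where their partial sums nearly coincide. This pigeonhole idea is classical for linear Diophantine equations (Lambert, 1987).

Write $a_u=W^T(u,1-u)^T$ and $b_u=u\omega_1+(1-u)\omega_2$. Put $s=\lfloor1/\varepsilon\rfloor+5$ and $Q=n^2+1$. Consider the affine functions

$$u\mapsto a_u^T(Qd-td'),\tag{7}$$

where $t$ is an integer with $|t|\le Q$, and $d,d'\in\{-1,0,1\}^n$ have at most $s$ items in the union of their supports. Let $U$ consist of 0, 1 and the zeros in $[0,1]$ of those functions (7) that do not vanish identically. Then $|U|=O(9^sn^{s+2})$.

**Proposition 4.** *The set $U$ is an $\varepsilon$-family.*

*Proof.* Suppose that (2) fails. In this proof, scale the profits so that $\varepsilon D=1$. We have $u^*\notin U$, so $u^*=\theta'u'+\theta''u''$ is a strict convex combination of consecutive elements $u'<u''$ of $U$.

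There are inclusion-minimal sets $X$ and $Y$ of profit greater than $D+1$ such that $X$ is $u'$-feasible and $Y$ is $u''$-feasible. Their slacks $\sigma(X)$ and $\sigma(Y)$ at $u^*$ are positive. Thus $X$ is not $u''$-feasible and $Y$ is not $u'$-feasible. The function $f(u)=a_u(X)-a_u(Y)$ satisfies $f(u')<0<f(u'')$. Moreover,

$$\sigma(X)\le\theta''\big(a_{u''}(X)-b_{u''}\big)\le\theta''f(u''),$$

and symmetrically for $Y$. With $\sigma=\sigma(X)+\sigma(Y)$, we obtain

$$0<\sigma\le\theta'|f(u')|+\theta''|f(u'')|.\tag{8}$$

*Decomposition.* List the large items ($c_j>1$) of $X\setminus Y$ in any order. Label each one with the integer part of the total profit of the list up to and including it. Do the same for $Y\setminus X$. The labels increase strictly in each list.

Cut both lists after every label that occurs in both. Two corresponding segments form a *piece*, which is the vector with entries $+1$ on the items of $X$ and $-1$ on the items of $Y$ in these segments. The ends of the two lists form one remaining piece. Each small item of $X\setminus Y$ or $Y\setminus X$ forms a piece by itself. Discarding zero vectors, we get

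$$\chi(X)-\chi(Y)=d_1+\dots+d_q,\qquad q\le n.$$

By minimality, all labels except possibly the last one of each list lie in $\{1,\dots,\lfloor D\rfloor+1\}$. A label is repeated only within a piece, and each piece repeats at most one label. Hence any two pieces involve at most $(\lfloor D\rfloor+1)+2+2=s$ items.

Let $d$ be the sum of the pieces up to a common label. Then $|c^Td|<1$, so $\chi(X)-d$ and $\chi(Y)+d$ are incidence vectors of sets of profit greater than $D$. These sets are not $u^*$-feasible, so

$$-\sigma(Y)<a_{u^*}^Td<\sigma(X).$$

It follows that every piece ending at a common label satisfies $|a_{u^*}^Td_i|\le\sigma$. The same holds for a small item, since its removal leaves a profit greater than $D$. As $|f(u^*)|\le\sigma$, the remaining piece satisfies $|a_{u^*}^Td_i|\le n\sigma$.

*Comparison of the pieces.* Let $d_1$ maximize $|a_{u^*}^Td_i|$, and put $g(u)=|a_u^Td_1|$. Every function (7) has constant sign on $(u',u'')$. Hence $g$ is affine on $[u',u'']$. Choose integers $t_i\in[-Q,Q-1]$ such that

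$$t_i\,g(u)\le Q\,a_u^Td_i\le(t_i+1)\,g(u)$$

holds at $u^*$. These inequalities then hold on all of $[u',u'']$. With $t=\sum_it_i$, they give

$$t\,g(u)\le Qf(u)\le(t+q)\,g(u).$$

Since $f$ takes both signs, $t<0<t+q$. Thus $Q|f|\le ng$ on $[u',u'']$. By (8),

$$Q\sigma\le n\,g(u^*)\le n^2\sigma,$$

which contradicts $Q=n^2+1$. □

## 6. Lower bounds

Each item below is described by its surrogate weight, an affine function of $u$. The entries of $W$ are its values at the vertices of $\Delta$. Larger values of $n$ are obtained by adding items of weight zero, and larger values of $m$ by repeating a constraint.

### 6.1. Two dimensions and varying capacities

**Proposition 5.** *Let $0<\varepsilon<1$, $k=\lceil1/\varepsilon\rceil$ and $q\ge1$. Then $F(kq+1,2,\varepsilon)\ge q^k$.*

*Proof.* Put $\Lambda=4q^k$ and $M=2\Lambda$. The items are the following, where $t$ ranges over $\{0,\dots,q-1\}$.

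| Item | Surrogate weight | Profit |
|---|---|---|
| $o$ | $M$ | $1$ |
| $(i,t)$, $1\le i\le k-1$ | $M+4tq^{i-1}$ | $1$ |
| $(k,t)$ | $(k-1)M-4tq^{k-1}+\Lambda u$ | $k-1$ |

Let $N=\sum_{i=1}^kt_iq^{i-1}\in\{0,\dots,q^k-1\}$. Put

$$X=\{o,(k,t_k)\},\qquad Y=\{o\}\cup\{(i,t_i):i<k\}.$$

Set the profits outside $X\cup Y$ to zero, and take $\omega=\frac12W(\chi(X)+\chi(Y))-(1,1)^T$. Every item of $X\cup Y$ fits alone. We have

$$a_u(X)-b_u=1+\tfrac12(\Lambda u-4N),\qquad a_u(Y)-b_u=1-\tfrac12(\Lambda u-4N).$$

A subset of $X\cup Y$ of profit at least $k$ either equals $Y$ or weighs at least as much as $X$. Hence $S\le k-1$ at $u=4N/\Lambda$. Outside the interval

$$I_N=\{u:|\Lambda u-4N|<2\},$$

one of $X$ and $Y$ is $u$-feasible, so $S\ge k>(1+\varepsilon)(k-1)$. An $\varepsilon$-family must therefore meet each of the $q^k$ disjoint intervals $I_N$. □

Propositions 4 and 5 prove Theorem 2.

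**Remark 1.** Add $O(\log(kM))$ items of profit zero, with weights $(2^l,0)$ and $(0,2^l)$, and choose suitable initial capacities. All $q^k$ cases of the proof then arise by fixing variables in a single instance. Knowing the objectives in advance thus does not help if the guarantee is required at every possible node.

### 6.2. Two dimensions and fixed capacities

**Proposition 6.** *Let $0<\varepsilon\le1/4$, $k=\lfloor1/(4\varepsilon)\rfloor$ and $q\ge1$. Then $F_0(2kq+2,2,\varepsilon)\ge q^k$.*

*Proof.* Put $\Lambda=4q^k$ and $M=6\Lambda$. Both capacities are $2kM-1$. The items are the following, with $1\le i\le k$ and $0\le t<q$.

| Item | Surrogate weight |
|---|---|
| $(i,t)^+$ | $M+4tq^{i-1}$ |
| $(i,t)^-$ | $M-2tq^{i-1}$, decreased by $\Lambda u/2$ if $i=1$ |
| $g$ | $kM+\Lambda u$ |
| $f$ | $(k-\frac12)M$ |

Let $N=\sum_it_iq^{i-1}$. Put $R^\pm=\{(i,t_i)^\pm:1\le i\le k\}$ and $V=R^+\cup R^-\cup\{g,f\}$. The sets $R^-\cup\{g\}$ and $R^-\cup R^+$ exceed the capacity by $1+\frac12(\Lambda u-4N)$ and $1-\frac12(\Lambda u-4N)$ respectively. Their complements in $V$ are feasible for every $u$.

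For $u\notin I_N$, the set $V$ therefore splits into two $u$-feasible sets. Thus $x=\frac12\chi(V)$ belongs to $K(u)$.

Give profit 1 to the items of $R^+\cup R^-$, profit $k$ to $g$, profit $k-1$ to $f$, and profit 0 to all other items. At $u=4N/\Lambda$, no subset of $V$ of profit at least $2k$ is feasible. There are two cases.

- If it does not contain $f$, it equals $R^-\cup R^+$ or weighs at least as much as $R^-\cup\{g\}$.
- If it contains $f$, its other items have profit at least $k+1$. Its weight is then at least $(k-\frac12)M+(k+1)M-\Lambda>2kM$.

Hence the profit is at most $2k-1$ on $A(\Delta)$. The profit of $x$ is $2k-\frac12>(1+\varepsilon)(2k-1)$. So $U$ must meet every $I_N$. □

### 6.3. Many dimensions

**Proposition 7.** *Let $0<\varepsilon<1$, $\eta=(1-\varepsilon)/5$, $r=\lceil1/\eta\rceil$, $m\ge2$ and $q\ge1$. Then*

$$F_0\big(2rq(m-1),m,\varepsilon\big)\ge(q^\eta/2)^{m-1}.$$

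*Proof.* Put $L=mq$ and $M=4rL+1$. All capacities are $2M$. For $1\le i<m$, $0\le t<q$ and $l\in\{\pm1,\dots,\pm r\}$, there is an item $(i,t,l)$ of surrogate weight

$$M+1+4l(Lu_i-t).$$

All weights lie in $[2,2M]$, so every item fits alone.

For $\tau\in\{0,\dots,q-1\}^{m-1}$, let $V_\tau$ consist of the $2r(m-1)$ items $(i,\tau_i,l)$. Consider the multiplier with $u_i=\tau_i/L$ for $i<m$. All items of $V_\tau$ then weigh $M+1$. Hence $\sum_{j\in V_\tau}x_j\le1$ on $A(\Delta)$.

Say that $u$ *hits* $\tau$ at $i$ if $|Lu_i-\tau_i|<1/2$. If $Lu_i-\tau_i\ge1/2$, then for $1\le l<r$ the pair $\{(i,\tau_i,l),(i,\tau_i,-l-1)\}$ is $u$-feasible. The case $Lu_i-\tau_i\le-1/2$ is symmetric. So, when $u$ does not hit $\tau$ at $i$, the $2r$ items of $V_\tau$ with first index $i$ split into $r+1$ feasible sets. In the other case they split into $2r$ singletons.

Suppose that $u$ hits $\tau$ at no more than $\eta(m-1)$ indices. Then $V_\tau$ splits into at most $T=(m-1)r(1+2\eta)$ sets that are $u$-feasible. Thus $\chi(V_\tau)/T\in K(u)$. The coordinates of this point sum to $2/(1+2\eta)>1+\varepsilon$.

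Every $\tau$ must therefore be hit at more than $\eta(m-1)$ indices by some $u\in U$. At each index, a given $u$ hits at most one value of $\tau_i$. It can thus serve at most $2^{m-1}q^{(1-\eta)(m-1)}$ of the $q^{m-1}$ vectors $\tau$. □

Theorem 3 follows with $q=\lceil4^{1/\eta}\rceil$ and $\beta=2rq$.

For the lower bound of Theorem 1, take $c_2$ large enough. Apply Proposition 7 with accuracy $1/2$, so that $\eta=1/10$. We can choose $q\ge\sqrt n$, which gives $F_0\ge n^{(m-1)/40}$. If $\varepsilon\le1/4$, Proposition 6 with $q\ge\sqrt n$ also gives $F_0\ge n^{\lfloor1/(4\varepsilon)\rfloor/2}$. The larger of the two exponents is at least a constant multiple of $m+1/\varepsilon$. This completes the proof of Theorem 1.

## 7. Conclusion and open questions

For fixed $m$ and $\varepsilon$, one list of multipliers of polynomial length, computed from the weights alone, approximates the OCSUB for all objectives and at all nodes. In the range of Theorem 1, its worst-case length is $n^{\Theta(m+1/\varepsilon)}$. Fixing the capacities or merging the relaxations in decision space changes at most the constant in the exponent.

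These are worst-case statements, and the lists are far too long for direct use. For two dimensions, a guarantee of 10% at every node can already require of the order of $n^{10}$ multipliers. The good behaviour observed for short static lists is therefore a property of the instances tested.

The constants in the exponent are not determined here for $m\ge3$. We also do not know how far the factor $2^{O(m/\varepsilon)}$ can be reduced, or what the answer is for the nonconvex surrogate bound sets.

## Appendix A. Proof of Lemma 3

The proof uses the usual Fourier alternative between equidistribution and concentration near a lattice. We take $\delta_0$ small enough for the numerical inequalities below. The distance from $x$ to the nearest integer is denoted by $\|x\|$.

We first recall Kneser's theorem (Kneser, 1953; see Nathanson, 1996, Chapter 4). Let $R$ be a nonempty subset of $\mathbb Z_N$, and let $G$ be the stabilizer of its $h$-fold sumset $hR$. Then

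$$|hR|\ge h|R+G|-(h-1)|G|.$$

Suppose that $0\in R$ and $h\ge2N/|R|$. If $R\not\subseteq G$, then $|R+G|\ge2|G|$, and the bound exceeds $N$. Hence $R\subseteq G$, and

$$hR\text{ is the subgroup generated by }R.\tag{9}$$

Let $v\in H$ maximize $\alpha(v)/v$. Put $H_1=H\setminus\Phi(v)$, so that $|H_1|\ge\frac78|H|\ge\delta P/2$. Fix $w\in H_1$ and put $T=\lceil\delta^{-13}\rceil$.

Let $Y$ be uniform on $H_1$, and let $\Theta$ be uniform on $[0,1/3]$. Let $Y'$ be 0 with probability $1/2$, and uniform on $H_1$ otherwise. With independent copies of these variables, define

$$V=(Y_1+\Theta_1)+(Y_2+\Theta_2)+\Theta_3+Y'_1+\dots+Y'_T\pmod w.$$

For $\xi\in\mathbb Z$, write $\widehat V(\xi)=\mathbb E\,e^{2\pi i\xi V/w}$, and similarly for the other variables.

The intervals $y+[0,1/3]$, for $y\in H_1$, are disjoint and lie in an interval of length less than $2w$. The density of $Y+\Theta$ modulo $w$ is thus at most $6/|H_1|$. Parseval's identity gives

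$$\sum_\xi|\widehat Y(\xi)\widehat\Theta(\xi)|^2\le6w/|H_1|\le24/\delta.$$

*Case 1: $|\widehat\Theta(\xi)|\,|\widehat{Y'}(\xi)|^T<\delta/25$ for all $\xi\ne0$.*

Then $\sum_{\xi\ne0}|\widehat V(\xi)|<1$, so $V$ has a positive density on the whole circle. Every real number is therefore congruent modulo $w$ to $\Sigma+\theta$, where $\theta\in[0,1]$ and $\Sigma$ is a sum of at most $T+2$ elements of $H_1$.

Apply this to $tv$ with $t=2(T+2)$. We get $tv=\Sigma+\theta+jw$ for an integer $j$. Since $tv\ge\Sigma$ and $w>1$, we have $j\ge0$. Let $v_1,\dots,v_r$ be the terms of $\Sigma$ together with $j$ copies of $w$. Then

$$tv-1\le\sum_lv_l\le tv,\qquad r\le2t\le\delta^{-14}.$$

By the choice of $v$, $\sum_l\alpha(v_l)\le\frac{\alpha(v)}v\sum_lv_l\le t\alpha(v)$.

*Case 2: $|\widehat\Theta(\xi)|\,|\widehat{Y'}(\xi)|^T\ge\delta/25$ for some $\xi\ne0$.*

Put $d=w/|\xi|\le2P$. Since $|\widehat\Theta(\xi)|\le3d/\pi\le d$, we have $d\ge\delta/25$. Moreover,

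$$|\widehat{Y'}(\xi)|^2=\tfrac14|1+\widehat Y(\xi)|^2\le1-\mathbb E\sin^2(\pi Y/d)\le\exp\big(-4\,\mathbb E\|Y/d\|^2\big).$$

Hence $\mathbb E\|Y/d\|^2\le\ln(25/\delta)/(2T)\le\delta^{12}/2$. By Markov's inequality, the set

$$H_2=\{y\in H_1:\|y/d\|\le\delta^6\}$$

has at least $\frac7{16}|H|$ elements.

The set $H_2$ is covered by at most $P/d+2\le5P/d$ intervals of length $2d\delta^6$. Each of them contains at most $1+2d\delta^6$ elements of $H$. Thus $\delta P/4\le5P/d+10P\delta^6$, which gives $d\le25/\delta$.

For $y\in H_2$, let $\tilde y$ be the integer nearest to $y/d$. Then

$$|y-d\tilde y|\le25\delta^5\le1/4.$$

The integers $\tilde y$ are therefore distinct and positive, and the ratio of any two of them is at most 3.

We now choose $v$ again, as an element of $H_2$ maximizing $\alpha(v)/\tilde v$. Put $H_3=H_2\setminus\Phi(v)$, so that $|H_3|\ge\delta P/4$. Let $N=\max\{\tilde y:y\in H_3\}$. Then $N\le2P/d+1\le51P/\delta$.

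The residues modulo $N$ of the integers $\tilde y$, for $y\in H_3$, form a set $R$ with $0\in R$ and $|R|=|H_3|$. Put $h=\lceil408\delta^{-2}\rceil$, so that $h\ge2N/|R|$. The subgroup generated by $R$ has index at most $h$. Choose a multiple $t$ of this index with $3h\le t\le4h$.

By (9), $t\tilde v$ is congruent modulo $N$ to a sum of $h$ integers $\tilde y$ with $y\in H_3$. This sum is at most $3h\tilde v\le t\tilde v$. Adding copies of $N$, we obtain $v_1,\dots,v_r\in H_3$ with

$$\sum_l\tilde v_l=t\tilde v,\qquad r\le3t\le\delta^{-14}.$$

The choice of $v$ gives $\sum_l\alpha(v_l)\le t\alpha(v)$. Finally,

$$\Big|tv-\sum_lv_l\Big|\le25\delta^5(t+r)\le400h\delta^5\le1.\qquad\square$$
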